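# Near-Optimal Weak Regret for Dueling Bandits with Arbitrarily Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dueling bandits under utility-based weak regret. A known utility function and a prior restrict the order of $N$ arms to $M$ possibilities, and the better arm wins each duel with probability at least $p>1/2$. We give a polynomial-time algorithm, *Challenge The Majority* (CTM), that is nearly Bayes optimal for every utility function and every prior. Its regret over an infinite horizon is
$$O\big(\log(2M)\log^2N\big)\cdot\big(\mathrm{OPT}+\Lambda/(2p-1)^2\big),$$
where OPT is the Bayes-optimal regret at noise level $p$ and $\Lambda$ is the range of the utilities. The same guarantee is attainable for minimax regret. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the additive term cannot be dropped: without it, even the factor $2^{(\log MN)^{1-\delta}}$ is unattainable. For binary regret we reduce the factor to $O(\log MN)$, which is optimal under the same assumption.

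## 1 Introduction

A dueling bandit algorithm repeatedly shows two arms and receives a noisy report of which is better (Yue and Joachims, 2009). Under weak regret (Yue et al., 2012), it pays only for the better of the two. This models a recommender whose user takes the item she prefers.

Chen and Frazier (2016) asked how to exploit dependence between arms in this setting. In their model, a known utility function and an unknown preference vector determine the order of the arms. Their algorithm, Comparing The Best (CTB), keeps a score for each of the $M$ possible orders and can initialize these scores from a prior. With equal initial scores, its regret bound is of order $\Lambda N^2M/(2p-1)^2$.

Later bounds are smaller, but do not use the dependence. For fixed noise, Winner Stays has regret $O(N\log N)$ (Chen and Frazier, 2017). Saad et al. (2024) and Wang and Ding (2026) obtain $O(N)$, which is optimal without structure. Algorithms for linear dueling bandits do use features, but they assume a parametric link and their bounds grow with the horizon (Saha, 2021; Bengs et al., 2022). Analyses of Bayesian algorithms for dependent arms bound regret by quantities such as the prior entropy or the number of latent states (Russo and Van Roy, 2018; Hong et al., 2020). None of these results compares an algorithm with the best one for the dependence at hand. The difference can be exponential: we give an instance on which CTB has regret $\Omega(N)$ and the optimum is $O(\log^2N)$.

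We show that one efficient algorithm extracts nearly all the benefit of any dependence structure. CTM reads the list of possible orders, as the general version of CTB does. It comes within a polylogarithmic factor of the Bayes-optimal regret, up to an additive term that does not depend on the horizon. To our knowledge, this is the first such guarantee for dueling bandits.

The closest approximation results concern optimal decision trees (Gupta et al., 2017; Navidi et al., 2020) and their noisy versions (Golovin et al., 2010; Gan et al., 2021). There, each test has a known cost and testing stops once the hypothesis is identified. Here play never stops, and the cost of a duel depends on the unknown preference and is never observed. An informative duel may become affordable only after other duels have excluded the preferences under which it is expensive. We show that such precedence relations make purely multiplicative approximation almost polynomially hard.

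Our algorithm overcomes this by using the fact that the same order governs both the feedback and the regret. Either some duel is informative enough to justify its cost, or all arms with similar expected regret are bad under nearly the same preferences. In the second case, the precedence relations reduce to $O(\log N)$ covering conditions.

We borrow several tools. Querying against a majority vote goes back at least to Hegedüs (1995), and our accounting over halving epochs follows Gupta et al. (2017). Our planner uses the round-or-cut idea of Carr et al. (2000) with the relaxation method of Agmon (1954). We standardize the noise with a Bernoulli factory (Nacu and Peres, 2005; Huber, 2016).

Section 2 states the problem, Section 3 defines CTM, and Section 4 proves its guarantee. Section 5 gives a simpler and sharper version for binary regret, and Section 6 treats minimax regret. Section 7 compares with earlier algorithms and states the hardness results.

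## 2 Problem Formulation

There are $N\ge2$ arms with features $A_i$ and distinct utilities $u(\theta,A_i)$. The function $u$ is known and arbitrary, and $\theta$ is unknown. In round $t$ we choose a pair $e_t$ of distinct arms and observe the winner. Independently of the past, the arm of higher utility wins with probability at least $p$. These probabilities are unknown and may depend on the pair and on $\theta$. The bound $p\in(1/2,1]$ is known, and we write $\gamma=2p-1$.

The *gap* of arm $i$ is $g_\theta(i)=\max_ju(\theta,A_j)-u(\theta,A_i)\in[0,\Lambda]$. The gap of a pair is $g_\theta(e)=\min_{i\in e}g_\theta(i)$. The regret of an algorithm $\mathcal A$ is
$$R_\theta(\mathcal A)=\mathbb E\sum_{t=1}^\infty g_\theta(e_t).$$
We use only that gaps are bounded, vanish at the best arm, and are nondecreasing down the order. Our results therefore also cover *binary regret*, in which every arm but the best has gap 1. In the upper-bound proofs we scale so that $\Lambda=1$.

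Following Chen and Frazier (2016), a *cell* is the set of all $\theta$ that induce a given order. We are given a prior on $\theta$ under which cells $k=1,\dots,M$ have positive probabilities $\pi_k$. Let $g_k(i)$ be the prior mean of $g_\theta(i)$ in cell $k$. Since the order is constant on a cell, the mean of $g_\theta(e)$ there is $g_k(e)=\min_{i\in e}g_k(i)$. The input lists the order, $g_k$ and $\pi_k$ for each cell, and polynomial time refers to this input.

Our benchmark comes from the *constant-noise model*, in which the better arm always wins with probability exactly $p$. This is the model underlying the Bayesian version of CTB. Let $R_k(\mathcal A)$ be the mean regret in cell $k$ under constant noise, and define
$$\mathrm{OPT}=\inf_{\mathcal A}\sum_k\pi_kR_k(\mathcal A).$$
The infimum is over all algorithms, however slow. Our upper bounds hold for every admissible choice of win probabilities. They therefore also hold against the best guarantee over all such choices, which is at least OPT.

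Throughout, $C$ denotes a universal constant that may change from line to line.

## 3 The *Challenge The Majority* (CTM) Algorithm

CTM uses two subroutines with an integer parameter $\ell$, which will be of order $\log N$. The two lemmas describing them are proved in the appendix.

The first subroutine tests a *claim* that one arm of a pair is better than the other.

**Lemma 1.** *For each $\alpha\in[0,1]$ there is a procedure, called a challenge of intensity $\alpha$, that duels only the given pair and either upholds or overturns the claim.*

1. *A false claim is overturned with probability exactly $\alpha/2$, using at most $C\alpha\ell/\gamma^2$ duels in expectation.*
2. *A true claim is overturned with probability at most $3^{-\ell}$, using at most $C\alpha/\gamma^2$ duels in expectation.*

The second subroutine, Hold$(i)$, is a variant of Winner Stays and runs forever. It starts with incumbent $i$ and duels the incumbent against the other arms in cyclic order. An arm that gains a net lead of $\lceil\ell/\gamma\rceil$ wins over the incumbent replaces it, and all counts are reset.

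**Lemma 2.** *If $\ell\ge3\ln N$, the regret of Hold$(i)$ is at most $C\ell\,(N^2g_\theta(i)+1)/\gamma^2$.*

It thus suffices to find an arm whose expected gap is about $N^{-2}$. CTM searches for one in epochs. Each epoch starts with a distribution $\rho$ on cells.

**Definition 3.1.** The *favorite* of a pair $e$ is the arm ranked higher by at least half of the cells in the support of $\rho$, with ties broken by a fixed rule. The set $D_e$ consists of the cells in the support that rank the other arm higher. To *challenge $e$* is to challenge the claim that its favorite is better.

The favorites need not be transitive. For weights $0\le x\le\rho$ on cells, write
$$x(D)=\sum_{k\in D}x_k,\qquad c_x(i)=\sum_kx_kg_k(i),\qquad c_x(e)=\sum_kx_kg_k(e).$$
If $i$ is the favorite of $e$, then $g_k(e)=g_k(i)$ for cells of the support outside $D_e$. Hence
$$c_x(e)\le c_x(i)\le c_x(e)+x(D_e).\tag{1}$$
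We call $x$ *settled* if $\min_ic_x(i)\le N^{-2}$.

**Definition 3.2.** Consider a list $(e_1,\alpha_1),\dots,(e_n,\alpha_n)$ of pairs and intensities. Let $x^0=\rho$, and obtain $x^t$ from $x^{t-1}$ by multiplying the weights in $D_{e_t}$ by $1-\alpha_t/2$. The list is a *plan* if $x^n$ is settled. Its *cost* is $\sum_t\alpha_tc_{x^{t-1}}(e_t)$.

> **Algorithm 1: Challenge The Majority.** Start with $\rho=\pi$.
>
> Step 1: Compute a plan for $\rho$.
>
> Step 2: Run its challenges in order. If the $t$-th claim is overturned, restrict $x^{t-1}$ to $D_{e_t}$, normalize it to obtain the new $\rho$, and return to Step 1. If $D_{e_t}$ is empty, instead run Hold from any arm.
>
> Step 3: If all claims are upheld, run Hold from an arm minimizing $c_{x^n}$.

Each new epoch at least halves the support. There are thus at most $J=1+\lfloor\log_2M\rfloor$ epochs, and $J\le N^2$ because $M\le N!$.

**Choice of plan.** Let $S=\lceil2\log_2N\rceil$ and $\lambda=4S^2$. For unsettled $x$, we use the following terms.

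- A pair $e$ is *cheap* if $c_x(e)\le12\,x(D_e)$. We call $x$ *rigid* if no pair is cheap.
- Arm $i$ has *level* $s$ if $2^{-s-1}<c_x(i)\le2^{-s}$. The level $s_x(e)$ of a pair is that of its favorite. Levels lie in $\{0,\dots,S-1\}$, so $2^s<N^2$.
- For each occupied level $s$, let $z_s$ be an arm of that level with the smallest $c_x$. Define the probability distribution $y_s(k)=x_kg_k(z_s)/c_x(z_s)$, and let $y^x=\sum_sy_s$.

A *schedule* is a nonnegative vector $f(e,s)$ indexed by pairs and levels. Its *price* is $\|f\|=\sum_{e,s}2^{-s}f(e,s)$. A schedule says how much to challenge a pair once it has reached a given level.

> **Build$(f)$.** Start with $x=\rho$, an empty list, and no marks. Update $x$ as in Definition 3.2 whenever an entry is appended. While $x$ is unsettled:
>
> (a) If some pair $e$ is cheap, append $(e,1)$.
>
> (b) Otherwise, if some $(e,s_x(e))$ is unmarked, mark it. Append as few challenges of $e$ as possible with total intensity $\lambda f(e,s_x(e))$.
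>
> (c) Otherwise, fail and report $x$.

For rigid $x$, let $h^x$ be the vector with entry $y^x(D_e)$ in position $(e,s_x(e))$ for each pair $e$, and zeros elsewhere. Write $|\cdot|$ for the Euclidean norm.

> **Planner.** For $B=1,2,4,\dots$, set $f=0$ and call Build$(f)$ up to $8B^2N^6S^2+1$ times. Return the first plan obtained. After a failure at $x$, project $f+h^x/(2|h^x|^2)$ onto $\{f\ge0:\|f\|\le B\}$. Round each coordinate down to a multiple of $1/(24BN^5S^3)$ to obtain the next $f$.

## 4 Theoretical Results

The proof has three parts. We first remove the unknown noise from the analysis. We then show that every algorithm with small regret yields a low-priced schedule satisfying a family of linear inequalities. Finally, we show that Build fails only when its schedule violates one of those inequalities.

Call a run of CTM *ideal* if true claims are never overturned and false claims are overturned with probability $\alpha/2$. Write $\mathbb E^\circ$ for expectation over ideal runs. Let $i^*$ be the arm from which Hold starts, and put
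$$Y=\sum_t\alpha_tg_\theta(e_t)+\ell N^2g_\theta(i^*),$$
where the sum is over all challenges in all epochs.

**Lemma 3.** *Suppose every plan has at most $N^b$ entries, where $b\ge1$, and set $\ell=\lceil(2b+4)\ln N\rceil$. Then $Y\le2\ell N^{b+2}$. For every $\theta$, whether or not it is in the support of the prior,*
$$R_\theta(\mathrm{CTM})\le C\gamma^{-2}\big(\mathbb E^\circ_\theta Y+\ell J\big).$$

*Proof.* There are at most $N^{b+2}$ challenges, which gives the bound on $Y$. At most $J$ claims are overturned, so the expected total intensity spent on false claims is at most $2J$. Lemmas 1 and 2 now give the stated inequality with the actual expectation of $Y$ in place of the ideal one.

The actual and ideal sequences of verdicts can be coupled to differ with probability at most $N^{b+2}3^{-\ell}\le N^{-b-2}$. The two expectations therefore differ by at most $2\ell$. ∎

The law of an ideal run depends on $\theta$ only through its cell, so we may replace $g_\theta$ by $g_k$ when averaging over the prior. In such a run, the normalized current weights are exactly the posterior given the verdicts.

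The next lemma uses the connection between order and regret. It says that, at a rigid $x$, every pair is expensive on nearly all the cells where the representative of its level is.

**Lemma 4.** *Let $x$ be rigid, let $e$ have level $s$, and let $z=z_s$. Then*
$$\sum_kx_k\big(g_k(z)-g_k(e)\big)_+\le c_x(z)/4.$$

*Proof.* By (1) and rigidity, every pair $e'$ with favorite $i'$ satisfies $c_x(i')-c_x(e')\le c_x(e')/12$.

Let $i$ be the favorite of $e$, so that $c_x(z)\le c_x(i)\le2c_x(z)$. If $i\ne z$, take $e'=\{z,i\}$. Whichever arm is its favorite, we obtain
$$\sum_kx_k\big(g_k(z)-g_k(i)\big)_+=c_x(z)-c_x(\{z,i\})\le c_x(z)/12.$$
If $i=z$, the left side is zero. Taking $e'=e$ gives
$$\sum_kx_k\big(g_k(i)-g_k(e)\big)\le c_x(i)/12\le c_x(z)/6.$$
The terms of this last sum are nonnegative, so adding the two bounds proves the lemma. ∎

**Lemma 5.** *Fix $\rho$ and an algorithm $\mathcal A$ for which $v=\gamma^2\sum_k\rho_kR_k(\mathcal A)$ is finite. There is a schedule $f^*$ with $\|f^*\|\le2^{10}v$ such that*
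$$h^x\cdot f^*\ge1\qquad\text{for every rigid }x\le\rho.$$

*Proof.* Run $\mathcal A$ in an artificial environment $Q$ in which the favorite wins each duel with probability $p$. Let $L_k(t)$ be the likelihood ratio of the first $t$ outcomes in cell $k$, under constant noise, against $Q$. It changes only when $k\in D_{e_t}$. It is then multiplied by $(1-p)/p$ if the favorite wins, and by $p/(1-p)$ otherwise. Define
$$P_t=\sum_k\rho_kL_k(t-1)g_k(e_t).$$
A change of measure gives $\mathbb E_Q\sum_tP_t\le v/\gamma^2$, with equality when $p<1$. Set
$$f^*(e,s)=64\gamma^2\,\mathbb E_Q\#\{t:e_t=e,\ P_t>2^{-s-3}\}.$$
The numbers $2^{-s}$ that are smaller than $8P_t$ sum to at most $16P_t$. Thus $\|f^*\|\le2^{10}v$.

Now fix a rigid $x\le\rho$, and let
$$\tau=\min\{t\ge0:P_{t+1}\le2^{-s_x(e_{t+1})-3}\}.$$
If the internal randomness of $\mathcal A$ is included in the initial information, then $e_{t+1}$ and $P_{t+1}$ are known at time $t$. So $\tau$ is a stopping time. It is finite $Q$-almost surely, since $\sum_tP_t$ is.

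Let $s$ be the level of $e_{\tau+1}$, let $z=z_s$, and let $U=\{k:L_k(\tau)>1/2\}$. Using Lemma 4, $x\le\rho$ and $c_x(z)>2^{-s-1}$,
$$\sum_{k\in U}x_kg_k(z)\le\frac{c_x(z)}4+2P_{\tau+1}\le\frac34c_x(z).$$
Consequently, on almost every path,
$$y^x\big(\{k:L_k(\tau)\le1/2\}\big)\ge1/4.\tag{2}$$

Let $n_k=\#\{t\le\tau:k\in D_{e_t}\}$. We claim that
$$Q\big(L_k(\tau)\le1/2\big)\le16\gamma^2\,\mathbb E_Qn_k.\tag{3}$$
If $\gamma\ge1/4$, this holds because the event requires $n_k\ge1$. Otherwise $L_k$ is a mean-one martingale. Each round counted by $n_k$ increases $-\ln L_k$ by $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ in conditional expectation. With $\phi(w)=w-1-\ln w$, optional stopping gives
$$\mathbb E_Q\,\phi\big(L_k(\tau\wedge T)\big)\le3\gamma^2\,\mathbb E_Qn_k.$$
The function $\phi$ is nonnegative and exceeds $3/16$ on $(0,1/2]$. Letting $T\to\infty$ proves (3).

Every round $t\le\tau$ has $P_t>2^{-s_x(e_t)-3}$. Combining (2) and (3) therefore yields
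$$\frac14\le16\gamma^2\sum_ey^x(D_e)\,\mathbb E_Q\#\{t\le\tau:e_t=e\}\le\frac14\,h^x\cdot f^*.\qquad∎$$

**Lemma 6.** *Build$(f)$ stops after appending at most $N^2(26+S+\lambda\|f\|)$ entries. It either returns a plan of cost at most $24+\lambda\|f\|$, or fails at a rigid $x$ with $h^x\cdot f\le1/2$.*

*Proof.* An entry of type (a) removes weight $x(D_e)/2$ and costs at most 24 times that amount. These entries cost at most 24 in total. By (1), each has $13\,x(D_e)>N^{-2}$, so there are at most $26N^2$ of them.

The entries appended when $(e,s)$ is marked cost at most $\lambda f(e,s)2^{-s}$, because $c_x(e)\le2^{-s}$ and weights only decrease. They number at most $1+\lambda f(e,s)$. Since $\sum f(e,s)\le N^2\|f\|$, the length and cost bounds follow.

Suppose Build fails at $x$. Then $x$ is rigid and every $(e,s_x(e))$ has been marked. For $k$ in the support of $\rho$, it follows that
$$0<x_k\le\rho_k\exp(-\lambda F_k/2),\qquad F_k=\sum_{e:\,k\in D_e}f(e,s_x(e)).$$
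For each occupied level $s$, Jensen's inequality gives
$$\frac\lambda2\sum_ky_s(k)F_k\le\sum_ky_s(k)\ln\frac{\rho_k}{x_k}\le\ln\frac{c_\rho(z_s)}{c_x(z_s)}\le\ln N^2\le S.$$
Summing over levels, $h^x\cdot f=\sum_ky^x(k)F_k\le2S^2/\lambda=1/2$. ∎

**Lemma 7.** *The planner runs in polynomial time, and its plan has at most $N^b$ entries for a universal constant $b$. For every algorithm $\mathcal A$, the plan costs at most*
$$C\log^2N\,\Big(1+\gamma^2\sum_k\rho_kR_k(\mathcal A)\Big).$$

*Proof.* Take $f^*$ from Lemma 5 and suppose $B\ge\|f^*\|$. Initially $|f-f^*|\le N^2B$. After a failure, Lemmas 5 and 6 give $h^x\cdot(f^*-f)\ge1/2$, so in particular $h^x\ne0$. Adding $h^x/(2|h^x|^2)$ to $f$ thus reduces $|f-f^*|^2$ by at least
$$\frac1{4|h^x|^2}\ge\frac1{4N^2S^2}.$$
Projection does not increase this distance. Rounding with mesh $\delta$ increases its square by at most $3BN^3S\delta=1/(8N^2S^2)$. There are therefore at most $8B^2N^6S^2$ failures at this value of $B$.

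It follows that the planner stops with $B\le\max\{1,2\|f^*\|\}$, and Lemma 6 gives the cost bound.

Finally, take $\mathcal A$ to be Hold with parameter $\lceil3\ln N\rceil$. Lemma 2 gives $v\le CN^3$ for every $\rho$, so $B\le CN^3$. The plan length and the number of calls to Build are then polynomial in $N$. The rounding keeps all numbers of polynomial bit length. ∎

With $b$ from Lemma 7 and $\ell$ from Lemma 3, we obtain the main theorem.

**Theorem 8.** *For every utility function, every prior and all admissible win probabilities, the Bayes regret of CTM is at most*
$$C\log(2M)\log^2N\,\Big(\mathrm{OPT}+\frac{\Lambda}{(2p-1)^2}\Big).$$
*All of its plans are computed in polynomial time.*

*Proof.* Fix $\mathcal A$, draw the cell $k$ from $\pi$, and consider an ideal run. Condition on the start of epoch $j$, with posterior $\rho^j$. The probability that the cell is $k$ and the first $t$ claims of the epoch are upheld is $x^t_k$. The epoch therefore contributes to $\mathbb E^\circ Y$ the cost of its plan, plus $\ell N^2\min_ic_{x^n}(i)\le\ell$.

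Since $\rho^j$ is the posterior,
$$\mathbb E^\circ\Big[\mathbf 1\{\text{epoch }j\text{ occurs}\}\sum_{k'}\rho^j_{k'}R_{k'}(\mathcal A)\Big]=\mathbb E^\circ\big[\mathbf 1\{\text{epoch }j\text{ occurs}\}R_k(\mathcal A)\big]\le\sum_k\pi_kR_k(\mathcal A).$$
Applying Lemma 7 and summing over $j\le J$ gives
$$\mathbb E^\circ Y\le CJ\log^2N\,\Big(1+\gamma^2\sum_k\pi_kR_k(\mathcal A)\Big).\tag{4}$$
Now apply Lemma 3 and take the infimum over $\mathcal A$. ∎

## 5 Computation for Binary Regret

For binary regret, an index rule can replace the planner. Given unsettled $x$, let $m=\sum_kx_k$, let $a$ be an arm minimizing $c_x$, and define
$$r_x(e)=\frac{x(D_e)}m+\frac{\sum_{k\in D_e}x_kg_k(a)}{c_x(a)}.$$
The first term is the posterior probability that the claim about $e$ is false. The second is the same probability given that $a$ is not the best arm. While $x$ is unsettled, the rule appends $(e,1)$ for a pair minimizing $c_x(e)/r_x(e)$ among those with $r_x(e)>0$. A two-part score of this kind is used by Navidi et al. (2020) for tests with known costs.

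**Lemma 9.** *Let $\bar x=x/m$. For every algorithm $\mathcal A$, the chosen pair satisfies*
$$c_{\bar x}(e)\le C\Big(1+\gamma^2\sum_k\bar x_kR_k(\mathcal A)\Big)r_x(e).$$
*The resulting plan has at most $N^b$ entries for a universal constant $b$.*

*Proof.* The distribution $\bar x$ is unsettled and has the same support, and hence the same favorites, as $\rho$. If some pair is cheap at $\bar x$, it has $r_x(e)>0$ by (1), and $c_{\bar x}(e)\le12r_x(e)$.

Otherwise apply Lemma 5 with $\bar x$ in place of $\rho$. Every arm other than $a$ has $c_{\bar x}\ge1/2$. So at most two representatives $z_s$ differ from $a$, and each of these has $y_s\le2\bar x$. Hence $y^{\bar x}(D_e)\le4r_x(e)$. Writing $f_e=f^*(e,s_{\bar x}(e))$, we get
$$\sum_ef_er_x(e)\ge\frac14,\qquad\sum_ef_ec_{\bar x}(e)\le\|f^*\|.$$
Some pair therefore has $c_{\bar x}(e)/r_x(e)\le4\|f^*\|$, which proves the inequality.

Taking $\mathcal A$ to be Hold gives $c_{\bar x}(e)\le CN^3r_x(e)$. By (1), $c_{\bar x}(e)+r_x(e)>N^{-2}$, so $r_x(e)\ge1/(CN^5)$. Each entry multiplies $m\min_ic_x(i)$ by at most $\exp(-r_x(e)/2)$. This product lies in $(N^{-4},1]$ while $x$ is unsettled, which bounds the length. ∎

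**Theorem 10.** *Delete the cells with $\pi_k<M^{-1}N^{-b-2}$, renormalize, and run CTM with the index rule. Its binary Bayes regret under the original prior is at most*
$$C\log(MN)\Big(\mathrm{OPT}+\frac{\log N}{(2p-1)^2}\Big).$$

*Proof.* The deleted cells contribute at most $2\ell$ to $\mathbb E^\circ Y$. Let $\pi'$ be the renormalized prior, and consider an ideal run in a retained cell $k$. Let $r_t$ be the index of its $t$-th challenge.

Let $n_j$ count the claims challenged so far that are false in cell $j$. The posterior is proportional to $w$, where $w_j=\pi'_j2^{-n_j}$ on surviving cells and $w_j=0$ elsewhere. The potential
$$\Phi=\Big(\sum_jw_j\Big)\min_ic_w(i)$$
starts at no more than 1 and never increases, even across epochs. An upheld claim multiplies it by at most $\exp(-r_t/2)$. Just before any challenge, $\Phi>N^{-2}w_k^2$.

Apart from the last challenge, the upheld claims therefore have total index at most $4\ln(N/\pi'_k)+4n_k\ln2$, with $n_k$ taken at the end of the run. There are at most $J+1$ other challenges, each with index at most 2. Since $\mathbb E^\circ_kn_k\le2J$,
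$$\mathbb E^\circ_k\sum_tr_t\le C\log(MN)\qquad\text{for every retained }k.$$

Now draw $k$ from $\pi'$. Each $r_t$ is determined by earlier verdicts, so Lemma 9 and the tower property give
$$\mathbb E^\circ\sum_tg_k(e_t)\le C\,\mathbb E^\circ\Big[\big(1+\gamma^2R_k(\mathcal A)\big)\sum_tr_t\Big]\le C\log(MN)\Big(1+\gamma^2\sum_k\pi'_kR_k(\mathcal A)\Big).$$
As before, the final arm contributes at most $\ell J$. Multiply by the retained prior mass, apply Lemma 3, and take the infimum over $\mathcal A$. ∎

## 6 Frequentist Interpretation

A guarantee for every prior also yields a guarantee without one. Let $\Theta$ be a finite set of preference vectors meeting $M$ cells. Fix weights $\omega_\theta\in(0,1]$ with maximum 1, and define
$$W=\inf_{\mathcal A}\max_{\theta\in\Theta}\omega_\theta\big(R_\theta(\mathcal A)+\Lambda/\gamma^2\big),$$
with regret measured under constant noise. Equal weights give the minimax regret plus $\Lambda/\gamma^2$. Unequal weights express any desired trade-off between preference vectors.

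**Corollary 11.** *A randomized polynomial-time choice of prior gives, for all admissible win probabilities,*
$$\max_{\theta\in\Theta}\omega_\theta R_\theta(\mathrm{CTM})\le C\log(2M)\log^2N\cdot W,$$
*where regret includes the expectation over this choice.*

*Proof.* To a distribution $q$ on $\Theta$, associate the prior proportional to $q_\theta\omega_\theta$. By (4), CTM with this prior satisfies
$$\sum_\theta q_\theta\omega_\theta\mathbb E^\circ_\theta Y\le CJ\log^2N\cdot\gamma^2W.$$
Update $q$ by multiplicative weights (Freund and Schapire, 1997). In each iteration, the gain of $\theta$ is $\omega_\theta Y$ from one simulated ideal run under $\theta$. Gains lie in $[0,G]$ with $G=2\ell N^{b+2}$. After $\lceil CG^2\log(2|\Theta|)\rceil$ iterations, the average gain of every $\theta$ exceeds the average $q$-weighted gain by at most 1.

Choose the prior of a uniformly random iteration. For every $\theta$, the expected value of $\omega_\theta Y$ is then at most $CJ\log^2N\cdot\gamma^2W+1$. Lemma 3 and $\gamma^2W\ge1$ finish the proof. ∎

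## 7 Benchmarks and Lower Bounds

Our examples modify a *base order* in two ways. A cell may lift one of $K$ *needle* arms to the top, which affects only duels containing that needle. It may also reverse a *switch*, a pair of adjacent arms, which affects only the duel between those two. We take $K$ to be a power of two and label the needles by bit strings.

### 7.1 Comparison with CTB and Thompson Sampling

Let the base order consist of $K\ge4$ needles followed by $\log_2K$ switches. Cell $j$ lifts needle $j$ and reverses the switches at the 1-bits of $j$. Take the uniform prior on these cells, constant noise and binary regret.

Reading each switch by majority vote with error probability $N^{-3}$, and then running Hold, shows that $\mathrm{OPT}=O(\log^2N/\gamma^2)$. For fixed $p$, CTM therefore has polylogarithmic regret.

CTB, with all other cells scored $-\infty$, duels only needles. So does the Thompson sampling benchmark of Chen and Frazier (2016), which duels the top two arms of a sampled order. Until needle $j$ is shown, their feedback in cell $j$ has the same law as under the base order. At most half the needles appear in the first $K/4$ rounds, so both have Bayes regret at least $K/8=\Omega(N)$. Russo and Van Roy (2018) give similar examples for Thompson sampling with numerical rewards.

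### 7.2 Limits of Efficient Algorithms

Call a randomized algorithm *efficient* if it computes its $t$-th duel in time polynomial in $t$ and the input size. The following theorem is proved in the appendix.

**Theorem 12.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the following hold already for $p=1$.*

1. *For some constant $c>0$, no efficient algorithm has binary Bayes regret at most $c\log(MN)\,\mathrm{OPT}+\mathrm{polylog}(MN)$ on all large instances.*
2. *For every $\delta\in(0,1)$, no efficient algorithm has utility-based Bayes regret at most $2^{(\log MN)^{1-\delta}}\,\mathrm{OPT}$ on all large instances.*

Thus the factor in Theorem 10 is optimal among guarantees that hold uniformly in $p$, and Theorem 8 needs an additive term.

## 8 Conclusion

Under weak regret, any explicitly listed dependence between arms can be exploited nearly optimally in polynomial time, in both the Bayesian and the minimax sense. For binary regret the best approximation factor is logarithmic. For utility-based regret it lies between $\log(MN)$ and $\log(2M)\log^2N$ once an additive term is allowed. It remains open to close this gap, to remove the need to know $p$, and to compete with algorithms that know a particular link function.

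## Appendix A

### Proof of Lemma 1

We use the following result of Huber (2016). For $a>1$ and $\epsilon\in(0,1)$, there is a procedure that turns independent flips of a coin with unknown bias $s\le(1-\epsilon)/a$ into one flip of bias exactly $as$. It uses at most $9.5a/\epsilon$ flips in expectation.

Let $\sigma=1$ if the claim is true and $\sigma=-1$ otherwise. Let $X\in\{\pm1\}$ be the majority vote of $n$ duels, where $n$ is the least odd integer with $n\ge5/\gamma^2$ and $+1$ supports the claim. By Hoeffding's inequality, $\mu=\mathbb EX$ satisfies $\sigma\mu\ge0.8$. Two independent copies of $X$ differ with probability $s=(1-\mu^2)/2\le0.18$. We can therefore flip a coin of bias $8s/3\le1/2$ using $O(1)$ copies in expectation.

Draw $I\ge0$ with $\Pr(I=j)=\frac12\binom{2j}j(3/16)^j$. The identity $\sum_j\binom{2j}jz^j=(1-4z)^{-1/2}$ shows that this is a distribution with finite mean. Flip $I$ coins of bias $8s/3$. If all land heads, let $Z$ be a fresh copy of $X$. Otherwise let $Z$ be a fair sign. Then
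$$\mathbb EZ=\frac\mu2\sum_j\binom{2j}j\Big(\frac s2\Big)^j=\frac{\mu}{2\sqrt{1-2s}}=\frac\sigma2.$$
So $Z=\sigma$ with probability exactly $3/4$, at an expected cost of $O(\gamma^{-2})$ duels.

Sum independent copies of $Z$ until the sum reaches $1$ or $-\ell$, and overturn the claim in the second case. By the gambler's ruin formulas:

- A true claim takes at most 2 steps in expectation and is overturned with probability at most $3^{-\ell}$.
- A false claim takes at most $2\ell$ steps in expectation and is overturned with probability $\kappa=(2/3)/(1-3^{-\ell-1})$.

A challenge runs this test with probability $\alpha/(2\kappa)$, and otherwise upholds the claim without any duel. Wald's identity gives the bounds on the number of duels. ∎

### Proof of Lemma 2

A tenure of the best arm has no regret. During the tenure of any other incumbent $j$, the lead of the best arm has drift at least $\gamma$ per cycle. That tenure lasts at most $N\lceil\ell/\gamma\rceil/\gamma\le2N\ell/\gamma^2$ rounds in expectation, each with regret at most $g_\theta(j)$.

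Call a replacement *wrong* if the new incumbent is worse. A given worse arm reaches the required lead with probability at most $((1-\gamma)/(1+\gamma))^{\ell/\gamma}\le e^{-2\ell}$.

Divide time into stretches at the wrong replacements. A stretch has at most $N$ tenures, with nonincreasing gaps. Its expected regret is thus at most $2N^2\ell/\gamma^2$ times the gap of its first incumbent. It ends with probability at most $N^2e^{-2\ell}\le N^{-4}$, so the expected number of stretches after the first is at most $2N^{-4}$. The total regret is at most $2N^2\ell\gamma^{-2}(g_\theta(i)+2N^{-4})$. ∎

### Proof of Theorem 12, Part 1

For every $\epsilon>0$, it is NP-hard to approximate set cover on instances of size $n$ within $(1-\epsilon)\ln n$ (Dinur and Steurer, 2014). Take $n$ disjoint copies of such an instance, which preserves approximation ratios. There are now at most $n^2$ elements and $n^2$ sets, and the optimum $\nu$ lies in $[n,n^2]$. We may assume that no two elements belong to exactly the same sets.

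Let $K$ be the least power of two with $K\ge n^6$. The base order consists of arm 0, then a switch $(U,i)$ for each set $U$ and each $0\le i\le\log_2K$, then $K$ needles. The base cell has probability $1/2$.

The remaining probability is split equally among cells $(v,j)$, one for each element $v$ and needle $j$. Cell $(v,j)$ lifts $j$. For each $U\ni v$, it also reverses $(U,0)$ and the switches $(U,i)$ at the 1-bits of $j$.

One can duel the switches $(U,0)$ of an optimal cover and, if one is reversed, read $j$ from the other switches of that set. This determines the best arm, so $\mathrm{OPT}\le\nu+\log_2K$. Since $\log(MN)=O(\log n)$, an algorithm with the stated guarantee has regret $R\le Cc\,\nu\ln n\le n^3$ for large $n$.

Simulate this algorithm in the base cell for $K/4$ rounds. Let $\mathcal F$ consist of the sets with at least one switch dueled. Each such duel has regret 1, so $\mathbb E|\mathcal F|\le2R$.

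Suppose $\mathcal F$ misses an element $v$. At least $K/2$ needles $j$ were never shown. For each of them, the run in cell $(v,j)$ is identical and has regret $K/4$. Hence
$$R\ge\Pr(\mathcal F\text{ is not a cover})\cdot\frac K{16n^2}.$$
For large $n$, it follows that $\mathcal F$ is a cover of size at most $8R$ with probability at least $1/2$. For small enough $c$, this is a randomized $\frac12\ln n$-approximation. ∎

### Proof of Theorem 12, Part 2

Consider a monotone formula of size $n$ that is an AND of clauses, each an OR of terms, each an AND of variables. For every $\delta>0$, it is NP-hard to approximate the least number $\nu\ge1$ of true variables in a satisfying assignment within $2^{(\log n)^{1-\delta}}$ (Dinur and Safra, 2004). We treat different occurrences of a term as distinct. By duplicating terms, we may assume that each clause has at least two.

*Construction.* Let $K$ be the least power of two with $K\ge n^4$, and let $\epsilon=n^{-6}$. From top to bottom, the base order consists of:

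- arm 0;
- $n$ *variable switches* $(v,1),\dots,(v,n)$ for each variable $v$;
- for each clause $G$ in turn, a block of arms $a_G,a'_G$ followed by one arm $a_H$ for each term $H$ of $G$;
- *code switches* $0,\dots,\log_2K$;
- $K$ needles.

In each cell the best arm has gap 0, the arms declared *bad* have gap 1, and all others have gap $\epsilon$.

The base cell has probability $1/3$. For each needle $j$, a cell of probability $1/(3K)$ lifts $j$ and reverses code switch 0 and the code switches at the 1-bits of $j$. None of these cells has bad arms.

The remaining probability is split equally among at most $2n^2$ *traps*, of two kinds:

- Trap $G$ reverses $a_G$ and $a'_G$. All arms below these two are bad.
- Trap $(H,v,i)$ is defined for each term $H$ of a clause $G$, each variable $v$ of $H$, and each $i\le n$. It reverses $(v,i)$ and moves the arms of the other terms of $G$ to the top of their block. Arm $a_G$ and all arms below it are bad.

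Utilities can be made distinct by using strictly increasing gaps in $[\epsilon,2\epsilon]$ and $[1,2]$. This changes only the constants below.

*Upper bound on OPT.* Fix an optimal assignment and duel all switches of its true variables. Then, for each clause $G$ in order, choose a satisfied term $H$ and duel $\{a_G,a_H\}$ followed by $\{a_G,a'_G\}$. If any outcome so far disagrees with the base order, the cell is a trap and we show arm 0 forever. Otherwise we duel the code switches, which determine the best arm.

We check that no duel has two bad arms in a cell that is still possible. Variable switches are never bad. When we reach clause $G$, the traps of earlier clauses and those of $H$ have been excluded, and traps of later clauses have no bad arm in this block. In the traps of the other terms of $G$, arm $a_H$ is not bad, and the first duel excludes them. In trap $G$, arm $a_G$ is not bad, and the second duel excludes it. Thus, for large $n$,
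$$\mathrm{OPT}\le\epsilon(n\nu+2n+1+\log_2K)\le4\epsilon n\nu.$$

*Extracting an assignment.* Suppose an efficient algorithm has regret $R\le\beta\,\mathrm{OPT}$ with $\beta=2^{(\log MN)^{1-\delta}}$. Since $MN$ is polynomial in $n$, we have $\beta\le n$ and $R\le4\epsilon n^3$ for large $n$. Simulate the algorithm in the base cell for $K/4$ rounds, and consider three events.

1. *Some code switch is dueled.* Otherwise at least half the needle cells have the same run and regret $\epsilon K/4$. So this event fails with probability at most $24R/(\epsilon K)=O(1/n)$.
2. *No duel has two arms that are bad in a trap consistent with all earlier outcomes.* Each trap has prior probability at least $1/(6n^2)$. So this event fails with probability at most $6n^2R=O(1/n)$.
3. *At most $48\beta n\nu$ duels are on variable switches.* Their expected number is at most $3R/\epsilon\le12\beta n\nu$. So this event fails with probability at most $1/4$.

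For large $n$, all three hold with probability at least $1/2$. Suppose they do, and fix a clause $G$. The code switches are bad in trap $G$, so that trap must have been excluded by the duel $\{a_G,a'_G\}$.

Consider the first duel with both arms in the block of $G$. Trap $G$ is still consistent at that time, so the duel contains $a_G$ or $a'_G$. Both of its arms therefore lie in $\{a_G,a'_G,a_H\}$ for some term $H$, and both are bad in every trap $(H,v,i)$. All of these traps must have been excluded earlier. As there was no earlier duel within the block, every switch $(v,i)$ with $v\in H$ was dueled.

Set a variable to true if all $n$ of its switches were dueled. This satisfies every clause with at most $48\beta\nu$ true variables. For large $n$ we have $48\beta\le2^{(\log n)^{1-\delta/2}}$, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## References

- S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.
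- V. Bengs, A. Saha and E. Hüllermeier. Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*, 2022.
- R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
- B. Chen and P. Frazier. Dueling bandits with dependent arms. arXiv:1605.08838, 2016.
- B. Chen and P. Frazier. Dueling bandits with weak regret. *ICML*, 2017.
- I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.
- I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
- K. Gan, S. Jia and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.
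- D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.
- A. Gupta, V. Nagarajan and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 2017.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed and C. Boutilier. Latent bandits revisited. *NeurIPS*, 2020.
- M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- F. Navidi, P. Kambadur and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 2020.
- D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.
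- E. M. Saad, A. Carpentier, T. Kocák and N. Verzelen. On weak regret analysis for dueling bandits. *NeurIPS*, 2024.
- A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.
- P. Wang and Y.-X. Ding. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.
- Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.
- Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*, 2009.
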